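# Eliminating OneMax Functions with Bernoulli's Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal elimination of fitness functions (OEFF) identifies an unknown target by sampling it and discarding every candidate that disagrees with a sample. Anil and Wiegand's main theorem states that, on generalized OneMax of size $n$, OEFF with uniformly random samples needs $O(n/\lg n)$ samples in expectation. The usual proof treats candidates near the target and far from it separately.

We give a proof with no such division. One application of Bernoulli's inequality bounds the number of candidates at every distance by the same power of the quantity that controls their survival. What remains is a geometric series. For every $n\ge2$ and every target, with or without repeated samples, the proof bounds the expected number of samples by $2\lceil n/\lg(1+n/\lg n)\rceil+6$, which is $(2+o(1))\,n/\lg n$.

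## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Theory, Algorithms

## Keywords

Black-box optimization, elimination of functions, OneMax, coin weighing

## 1. INTRODUCTION

A black-box algorithm that knows its problem class can treat search as identification: each sample rules out some members of the class, and the search ends when only the target is left. Anil and Wiegand [1] formalized this as OEFF and stated that $O(n/\lg n)$ uniformly random samples suffice in expectation for generalized OneMax. The same order of growth had been obtained by Erdős and Rényi [6] in their work on coin weighing, and by Chvátal [3] for Mastermind with a fixed number of colors (see [5] for a survey). Doerr *et al.* [4] pointed out a gap in the argument of [1] and gave a complete analysis with leading constant 2.

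The analysis has to balance two effects. Candidates close to the target are few but hard to eliminate, while distant ones are numerous but easy to eliminate. The customary response is to choose a threshold distance and argue differently on each side of it.

In this paper we observe that no threshold is needed. A candidate at Hamming distance $d$ survives two independent samples with probability at most $1/(d+1)$. There are at most $(d+1)^m$ such candidates, for one exponent $m\sim n/\lg n$ that serves every $d$. Hence $m$ pairs of samples leave at most one expected survivor at each distance, and a few more pairs finish the search.

Section 2 contains the whole proof. Section 3 compares it with earlier work and recovers two known refinements by the same step. The union bound over distances and the estimate of the survival probability are classical. Our contribution is the counting step, Lemma 1, and the shorter proof it permits.

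## 2. ELIMINATION OF FITNESS FUNCTIONS

Throughout, $n\ge2$ and $\lg$ is the logarithm to base 2.

### 2.1 OEFF on Generalized OneMax

*Definition 1.* The *generalized* OneMax class $\mathcal F$ consists of the functions

$$f_z(x)=n-\sum_{i=1}^n|x_i-z_i|,\qquad x\in\{0,1\}^n,$$

one for each solution string $z\in\{0,1\}^n$.

*Definition 2.* Given a target $u\in\mathcal F$, OEFF draws uniformly random samples $x\in\{0,1\}^n$ and eliminates each $f$ with $f(x)\ne u(x)$. We write $T$ for the number of samples drawn until only $u$ remains.

We may assume that the samples are independent. Indeed, skipping the repeats in an independent sequence produces uniform sampling without repetition. A repeat eliminates nothing, so skipping it cannot increase $T$.

### 2.2 The bound on the number of samples

Consider a function $f$ whose solution differs from that of $u$ in $d\ge1$ positions. There are $\binom nd$ such functions. We have $f(x)=u(x)$ exactly when $x$ agrees with the solution of $u$ in half of these $d$ positions. So the probability $p_d$ that $f$ survives one sample is $0$ for odd $d$, and for even $d$ it is

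$$p_d=\frac1{2^d}\binom d{d/2}=\frac12\cdot\frac34\cdots\frac{d-1}{d}\;\le\;\frac23\cdot\frac45\cdots\frac d{d+1}.$$

Multiplied together, the two products telescope to $1/(d+1)$. Thus, for every $d\ge1$,

$$p_d^{\,2}\le\frac1{d+1}.\tag{1}$$

Next we count the functions in the same unit, $d+1$. We use Bernoulli's inequality, $(1+y)^\theta\le1+\theta y$ for $y\ge0$ and $0\le\theta\le1$. Put

$$m=\left\lceil\frac{n}{\lg(1+n/\lg n)}\right\rceil .$$

**Lemma 1.** *For $1\le d\le n$, we have $\binom nd\le(d+1)^m$.*

Proof. Write $\binom nd=2^{\theta n}$. Since $\binom nd$ is at most $2^n$ and at most $n^d$, we have $0\le\theta\le1$ and $\theta n\le d\lg n$. By the choice of $m$ and Bernoulli's inequality,

$$\binom nd=2^{\theta n}\le\Big(1+\frac n{\lg n}\Big)^{\theta m}\le\Big(1+\frac{\theta n}{\lg n}\Big)^{m}\le(1+d)^m.\qquad\square$$

**Theorem 1.** *For generalized OneMax of size $n\ge2$ and any target $u$, OEFF with uniformly random samples, with or without repetition, satisfies*

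$$\mathrm E[T]\le 2m+6=(2+o(1))\frac n{\lg n}.$$

Proof. If $T>2(m+j)$, then some $f\ne u$ has survived $m+j$ pairs of samples. By the union bound, (1) and Lemma 1, for every integer $j\ge0$,

$$\Pr[T>2(m+j)]\le\sum_{d=1}^n\binom nd\,p_d^{\,2(m+j)}\le\sum_{d=1}^n\frac1{(d+1)^j}.\tag{2}$$

Now sum the tail probabilities, bounding the first $m+2$ of them by 1:

$$\frac{\mathrm E[T]}2\le\sum_{i\ge0}\Pr[T>2i]\le m+2+\sum_{d=1}^n\sum_{j\ge2}\frac1{(d+1)^j}=m+2+\sum_{d=1}^n\frac1{d(d+1)}<m+3.$$

Finally, $m\sim n/\lg n$ because $\lg(1+n/\lg n)\sim\lg n$. □

This is Theorem 1 of [1], with an explicit constant. The proof also gives the high-probability form. For $j\ge2$, the right side of (2) is at most $2^{2-j}\sum_{d\ge1}(d+1)^{-2}<2^{2-j}$, so the failure probability tends to 0 for any choice of $j\to\infty$.

## 3. OEFF AND EXISTING ANALYSIS

Nothing in this section is needed for Theorem 1.

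### 3.1 The two-range argument

The closest earlier proof is that of Doerr *et al.* [4, Theorem 7 and Proposition 8], which follows the plan of [1] and starts from the same union bound as (2). It estimates $p_d$ by Stirling's formula and divides the distances at $n/(\lg n)^3$. It uses $\binom nd\le(en/d)^d$ below that point and $\binom nd\le2^n$ above it. In each range it then shows, by a separate calculation, that an exponent is sufficiently negative for large $n$.

That argument can be trimmed, for instance by using the classical Wallis-type estimate (1) and a cruder threshold such as $\sqrt n$. The crude threshold costs a factor of two in the leading constant. Even then, one must choose the threshold and control two sums, each with its own count and its own survival estimate.

Lemma 1 uses the two trivial counts together. The bound $2^n$ makes Bernoulli's inequality applicable, and the bound $n^d$ turns its output into $d+1$. This removes the threshold, the second range and the restriction to large $n$, and it keeps the constant 2. We have not found this step in the literature on the problem, although an inequality so elementary may have been noticed in other settings.

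Lindström [7] and Cantor and Mills [2] reach the constant 2 with specially constructed queries. Their constructions do not address the random samples of Theorem 1.

### 3.2 Recovering known refinements

The proof of Lemma 1 works with other parameters. Suppose that $N\ge1$ and $A,B,y>0$ satisfy $\lg N\le A$ and $\lg N\le By$. With $\theta=(\lg N)/A$, Bernoulli's inequality gives $(1+A/B)^\theta\le1+y$, that is,

$$N\le(1+y)^{A/\lg(1+A/B)}.\tag{3}$$

*The failure probability of Doerr et al.* Apply (3) with $N=\binom nd$, $A=n$, $B=40\lg n$ and $y=d/40$. For every integer $t\ge 2n/\lg\big(1+n/(40\lg n)\big)$, this gives $\binom nd\le(1+d/40)^{t/2}$. Since $p_1=0$, the union bound and (1) yield

$$\Pr[T>t]\le\sum_{d=2}^n\Big(\frac{1+d/40}{1+d}\Big)^{t/2}\le n\,(0.35)^{t/2}\le n\,2^{-3t/4}.$$

For large $n$, this implies Theorem 7 of [4], which states that $\Pr[T>t]\le2^{-t/2}$ whenever $t\ge\big(1+\frac{4\lg\lg n}{\lg n}\big)\frac{2n}{\lg n}$. Our condition on $t$ has $1+o(1)$ in place of the factor 4.

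*One sample set for all targets.* We have

$$f_z(x)-f_{z'}(x)=\sum_{i=1}^n(2x_i-1)(z_i-z'_i),$$

so whether $x$ separates $f_z$ from $f_{z'}$ depends only on the vector $z-z'\in\{-1,0,1\}^n$. The number of these vectors with $d$ nonzero entries is $N=2^d\binom nd$, which is at most $3^n$ and at most $(2n)^d$. Apply (3) with $A=n\lg3$, $B=\lg(2n)$ and $y=d$, and let $m'=\lceil A/\lg(1+A/B)\rceil$.

Then $N\le(d+1)^{m'}$. The calculation (2) now shows that, for $j\ge2$, a set of $2(m'+j)$ independent uniform samples separates all pairs of functions with probability at least $1-2^{2-j}$. Here $2m'\sim(\lg9)\,n/\lg n$, which is the upper bound of Erdős and Rényi [6].

## 4. DISCUSSION

Beyond the description of when a candidate survives, the proof of Theorem 1 uses only a telescoping product, Bernoulli's inequality, a union bound and a geometric series. It does not require eliminations of different candidates to be independent, and it never has to decide which distance is hardest to clear.

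As in [1], only evaluations of the target are counted. The theorem says nothing about the cost of maintaining the set of remaining candidates.

## 5. FUTURE WORK

Inequality (3) does not refer to OneMax. It may shorten the analysis of other classes in which the number of candidates at distance $d$ grows at most exponentially in $d$, while their survival probability decays like a power of $d$. Mastermind with more colors and coin weighing with integer weights are natural cases to try.
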